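# ONE SHARED RANDOM BIT PER OBJECT GIVES A POLYNOMIAL-TIME ADDITIVE APPROXIMATION SCHEME FOR ALIGNING TWO ARBITRARY VIEWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fusion across views relies on knowing which records describe the same object. When this is unknown, one seeks the permutation under which the similarity matrices of the views agree best. This problem contains kernel alignment, graph edit distance and Gromov–Wasserstein matching, and the best known additive approximation scheme for arbitrary inputs takes time $n^{O(\log n)}$. We show that one shared random bit per object makes the time polynomial. Fix any two bounded symmetric $n\times n$ matrices and any hidden permutation. Let each object then independently receive two uniform signs, one in each view, with a known constant positive correlation. For every fixed $\epsilon>0$, our algorithm finds with high probability a permutation whose normalized objective is at least that of the hidden permutation minus $\epsilon$. The matrices need not be random or of low rank, and the hidden permutation need not be identifiable. For i.i.d. data from any distribution, it suffices that the objects arrive in two equal batches, with the pairing lost inside each batch. For positive semidefinite kernels with bounded normalized fourth moments, we also compute a polynomial-size list containing an approximation to the joint kernel mean embedding of the aligned data. Without the bits, such a list must be superpolynomial.

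## 1 INTRODUCTION

Multi-view clustering combines several descriptions of the same $n$ objects. DiFuMVC (Anonymous, 2027) argues that distributions, rather than points, should be the units that are represented, fused and clustered. One of its ingredients nevertheless consists of points: the reference objects whose identities are shared across views. Its guarantee for affinity rankings uses order $\log n$ reference sets, and unaligned views are left as future work.

The same logarithm governs the cost of alignment. Order $\log n$ aligned references determine all cross-view affinities to constant accuracy, and a linear program then aligns the views. Guessing these references gives the $n^{O(\log n)}$ scheme of Arora et al. (2002). This suggests a question: *can a correspondence between distributions replace the correspondence between points?*

We show that it can, in almost the weakest form. Split the objects at random into two groups, and tell each view which of its records lie in which group. The two views may even disagree about 49% of the objects. The difference between the kernel mean embeddings (KMEs) of the groups is pure sampling error, but the views share this error, so it acts as a reference.

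There are two difficulties. A single random split must serve for an unbounded number of adaptive queries. Also, on arbitrary inputs, true pairs may look like false pairs, or be distinguishable only at some scales, so there may be nothing to converge to. The algorithm has three stages. **(I) Representation** separates a coarse part of the objective, which can be guessed, and replaces the true pairs that need not be located by a diffuse distribution. **(II) Fusion** uses the bits to amplify constantly many guessed references into estimates of the cross-view affinities of the other true pairs. **(III) Alignment** turns these estimates, which are wrong on an unknown set of pairs, into valid cutting planes.

The results are as follows.

- Given one noisy shared random bit per object, two-view alignment has a polynomial-time additive approximation scheme relative to the hidden permutation. This holds for all bounded symmetric matrices and every fixed continuous agreement function (Theorem 1).
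- For i.i.d. objects, two equal batches with no pairing inside them provide the bit (Corollary 1).
- For positive semidefinite kernels under a fourth-moment bound, the joint KME can be list-decoded in polynomial time. This is impossible without the bits (Corollary 2 and Proposition 4).

## 2 RELATED WORK

We group earlier methods by what they assume about the two matrices.

**Worst-case alignment.** Arora et al. (2002) achieve additive error $\epsilon$ in time $n^{O(\epsilon^{-2}\log n)}$. Dahan et al. (2026) obtain polynomial time for graphs of bounded VC dimension. We know of no polynomial-time scheme for arbitrary graphs. We use the sampling and rounding ideas of Arora et al., and a spectral form of the weak regularity lemma of Frieze & Kannan (1999).

**Random models.** Ding & Li (2022) match correlated Wigner matrices at any constant correlation. They guess constantly many seeds and amplify them through centered sums over paired sets, an idea that Stage II borrows. They ask for efficient algorithms under minimal assumptions on the underlying graph. Niu et al. (2026) and Huang et al. (2026) treat Gaussian point clouds and random geometric graphs. These works recover the permutation exactly without side information, within their models. Samples whose pairing is lost are called broken samples (Bai & Hsing, 2005), and Bi et al. (2026) study density estimation from batches of them.

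**Tools.** Lemma 2 combines a minimax argument, as in dense model theorems (Reingold et al., 2008), with a sampling form of the container method (Kleitman & Winston, 1982; Goldreich et al., 1998). Controlling adaptive queries through short descriptions follows Blum et al. (2013) and Dwork et al. (2015).

Table 1: Guarantees for aligning two views.

| Work | Matrices | Side information | Guarantee | Time |
|---|---|---|---|---|
| Arora et al. | arbitrary | none | optimum $-\,\epsilon$ | $n^{O(\log n)}$ |
| Dahan et al. | bounded VC dimension | none | optimum $-\,\epsilon$ | polynomial |
| Ding & Li; Niu et al.; Huang et al. | specific random models | none | exact recovery | polynomial |
| This paper | arbitrary | one noisy random bit per object | hidden value $-\,\epsilon$ | polynomial |

## 3 ALIGNMENT FROM ONE SHARED BIT

### 3.1 Problem setting and three-stage objective

Let $A,B\in[-1,1]^{n\times n}$ be symmetric, and let $\mathcal L:[-1,1]^2\to\mathbb R$ be a fixed continuous function. The objective is
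$$Q(\pi)=\frac1{n^2}\sum_{i,i'}\mathcal L\big(A_{ii'},B_{\pi(i)\pi(i')}\big).$$
The choice $\mathcal L(x,y)=xy$ gives kernel alignment. For $\pm1$ adjacency matrices, $n^2(1-Q(\pi))/4$ is then the number of edge edits. The choice $\mathcal L(x,y)=-|x-y|^p$ gives the Gromov–Wasserstein objective (Mémoli, 2011).

A hidden permutation $\pi^*$ is fixed together with $A$ and $B$. *Tags with correlation* $c\in(0,1]$ are vectors $\sigma,\tau\in\{\pm1\}^n$ such that the pairs $(\sigma_i,\tau_{\pi^*(i)})$ are i.i.d., both signs have mean zero, and their product has mean $c$.

**Theorem 1 (Approximation scheme).** *Fix $\mathcal L$, $c\in(0,1]$ and $\epsilon,a>0$. There is a randomized polynomial-time algorithm such that, for all large $n$ and all $A,B,\pi^*$, on input $(A,B,\sigma,\tau)$ it returns a permutation $\pi$ with*
$$Q(\pi)\ge Q(\pi^*)-\epsilon$$
*with probability at least $1-n^{-a}$ over the tags and its own randomness.*

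**Notation.** By the Weierstrass theorem and rescaling, we may assume that $\mathcal L$ is a polynomial whose coefficients have absolute sum at most 1. In the analysis only, relabel the second view so that $\pi^*$ is the identity.

Let $\mathcal E=[n]^2$. The *density* of a subset of $\mathcal E$ is its size divided by $n^2$, and $\operatorname{avg}$ is the uniform average over $\mathcal E$. Put $h((i,j),(i',j'))=\mathcal L(A_{ii'},B_{jj'})$. For signed measures $\mu,\nu$ on $\mathcal E$, define
$$\kappa_\mu(e)=\sum_{e'}h(e,e')\mu(e'),\qquad Q(\mu,\nu)=\langle\mu,\kappa_\nu\rangle=\langle\nu,\kappa_\mu\rangle,\qquad Q(\mu)=Q(\mu,\mu).$$
Thus $\kappa_\mu$ is the cross-view affinity obtained from references distributed as $\mu$.

A *subcoupling* is a nonnegative measure whose row and column sums are at most $1/n$. A *coupling* also has mass 1. A permutation is identified with the uniform measure on its graph, and $I$ denotes the true coupling. We write $X\mu$ for the pointwise product of a function and a measure. Functions on the diagonal are identified with functions on $[n]$, and $\|\cdot\|$ is their $L^2$ norm under the uniform probability measure.

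Fix a small constant $\delta$ with $1/\delta$ an integer, and set
$$\ell=\log\log n,\qquad \zeta=\exp(-\ell^{3/4}),\qquad D=\exp(\ell^{1/2}).$$
Both $1/\zeta$ and $D$ are $(\log n)^{o(1)}$. A subcoupling is *diffuse* if its entries are at most $D/n^2$. To *guess* an object means to try all of its polynomially many values. Throughout, $n$ is large, and the constants in $O(\delta)$ are absolute.

### 3.2 Stage I: Representing the hidden alignment

#### 3.2.1 Coarse and fine affinities

Given a partition of each view into cells, let $h^\circ$ be the average of $h$ over the cells of its four indices, and let $h'=h-h^\circ$. Both are symmetric, with $|h^\circ|\le1$ and $|h'|\le2$. Define $\kappa^\circ,Q^\circ$ and $\kappa',Q'$ from them as above.

**Lemma 1 (Coarse–fine decomposition).** *One can compute in polynomial time partitions with at most $m$ cells each, where $\log m\le\zeta^{-3}$, such that*
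$$\big(\operatorname{avg}|\kappa'_\mu|^2\big)^{1/2}\le8\zeta,\qquad \big(\operatorname{avg}|\kappa'_{yI}|^2\big)^{1/2}\le8\zeta\|y\|$$
*for every subcoupling $\mu$ and every function $y$ on $[n]$.*

*Proof.* First let $\mathcal L(x,y)=xy$. The operator $A/n$ has Hilbert–Schmidt norm at most 1. It has at most $\zeta^{-2}$ eigenvalues of modulus at least $\zeta$, and their unit eigenfunctions are bounded by $1/\zeta$. Choose cells on which each of these functions varies by at most $\zeta$. Then $\log m=O(\zeta^{-2}\log(1/\zeta))$.

Let $P$ average over cells, and let $A_1$ be the part of $A/n$ belonging to these eigenvalues. Then $\|A_1-PA_1\|_{\rm HS}\le\zeta$ and $\|A/n-A_1\|_{\rm op}\le\zeta$. Hence $A^\circ=PAP$ satisfies $\|A-A^\circ\|_{\rm op}\le4\zeta n$. Treat $B$ in the same way. Regarding $\mu$ as a matrix,
$$\kappa'_\mu=(A-A^\circ)\mu B+A^\circ\mu(B-B^\circ).$$
The norms $\|\mu B\|_F$ and $\|A^\circ\mu\|_F$ are at most 1 for a subcoupling, since $\|\mu\|_{\rm op}\le1/n$. They are at most $\|y\|$ for $\mu=yI$. This gives both bounds.

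For general $\mathcal L$, take common refinements over the finitely many entrywise powers of $A$ and $B$ that occur, and sum over monomials. □

In particular,
$$|Q'(\nu,\mu)|\le8D\zeta=o(1)\quad\text{for diffuse }\nu\text{ and any subcoupling }\mu.\tag{1}$$

Let $\mathcal N^\circ$ consist of the functions $k^{-1}\sum_{s\le k}\varepsilon_sh^\circ(\cdot,e_s)$, where $\varepsilon_s\in\{0,\pm1\}$ and $k=\lceil8\delta^{-2}\log(4m^2)\rceil$. Define $\mathcal N'$ in the same way, with $h'$ and $n$ in place of $h^\circ$ and $m$. If $\|\mu\|_1\le1$, then sampling from $|\mu|$ and applying Hoeffding's inequality shows that $\kappa^\circ_\mu$ and $\kappa'_\mu$ are uniformly within $\delta$ of members of $\mathcal N^\circ$ and $\mathcal N'$, respectively. Given $\mu$, the method of conditional expectations finds these members. The sizes are
$$|\mathcal N^\circ|\le(3m^2)^k=n^{o(1)},\qquad|\mathcal N'|=\exp(O(\log^2n)).$$
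So a member of $\mathcal N^\circ$ can be guessed, while a member of $\mathcal N'$ cannot.

#### 3.2.2 Replacing true pairs by a distribution

Outside a sparse set that can be guessed, true pairs can be spread out without changing their coarse affinities.

**Lemma 2 (Diffuse replacement).** *One can list in polynomial time a family $\mathcal W$ of subsets of $\mathcal E$, each of density $O_\delta(D^{-1/4})$, with the following property. For every $v:[n]\to[0,1]$ there are $W_0\in\mathcal W$ and a diffuse $\nu^*$ whose marginals are dominated by those of $U=v\mathbf 1_{W_0^c}I$, and*
$$\langle U-\nu^*,1\rangle+\|\kappa^\circ_U-\kappa^\circ_{\nu^*}\|_\infty\le4\delta.\tag{2}$$

The proof is in Appendix C. We apply the lemma to the true pairs that contribute little to $Q'$.

Let $G$ be the self-adjoint operator $(Gy)(i)=\kappa'_{yI}(i,i)$. Its Hilbert–Schmidt norm is at most 2, so at most $16/\delta^2$ eigenvalues have modulus at least $\delta/2$. Put $\gamma=\delta^2/40$. By pigeonhole over the values $\delta(1-\gamma)^k$, $0\le k\le16/\delta^2$, there is $\rho\in[\delta/2,\delta]$ such that no eigenvalue has modulus in $((1-\gamma)\rho,\rho)$.

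Let $f=(f_1,\dots,f_r)$ be orthonormal eigenfunctions for the eigenvalues of modulus at least $\rho$, and let $\Lambda$ be the diagonal matrix of these eigenvalues. Then $0\le r\le16/\delta^2$ and
$$G=f\Lambda f^*+G_\perp,\qquad G_\perp f=0,\qquad\|G_\perp\|_{\rm op}\le(1-\gamma)\rho.$$
Put $\varphi(y)=1-\exp(-|y|^2/\delta^2)$. Apply Lemma 2 with $v=1-\varphi(f)$ to get $W_0$, $U$ and $\nu^*$, and define
$$w^*=\mathbf 1_{W_0}+\mathbf 1_{W_0^c}\varphi(f),\qquad\mu^*=w^*I=I-U,\qquad\Gamma^*=\mu^*+\nu^*.$$
These objects are unknown to the algorithm, but they do not depend on the tags.

If $|x|\le1$, then $|f\Lambda f^*x|\le2|f|$ pointwise and $\|G_\perp x\|\le\delta$. Since $v|f|\le\delta$, we obtain
$$|Q'(U,xI)|\le3\delta\quad\text{whenever }|x|\le1.\tag{3}$$

### 3.3 Stage II: Fusion through the tags

#### 3.3.1 Sparse queries

For a function $X$ on $\mathcal E$, the algorithm can compute
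$$\mathcal O(X)(e)=\frac1{cn}\sum_{i,j}h'\big(e,(i,j)\big)\,\sigma_i\,X(i,j)\,\tau_j.$$
If $X$ is fixed, the mean is $\kappa'_{XI}(e)$, because false pairs cancel. The noise is small when $X$ is sparse.

We enforce sparsity by a smooth gate. For $Y:\mathcal E\to\mathbb R^r$, set
$$E=\exp\!\big(\lambda(2-9e^{-|Y|^2})\big),\qquad\operatorname{gate}_\lambda(Y)=\frac{E}{1+E+e^\lambda\operatorname{avg}E}.$$
The gate takes values in $(0,1)$, and its average is always at most $e^{-\lambda}$. Moreover, $E\le e^{-\lambda}$ where $|Y|\le1$, $E\ge e^\lambda$ where $|Y|\ge2$, and $E\le e^{2\lambda}$ everywhere. Therefore
$$\{|Y|>1\}\text{ has density}\le e^{-3\lambda}\ \Longrightarrow\ \operatorname{gate}_\lambda(Y)\ge1-3e^{-\lambda}\text{ on }\{|Y|\ge2\}.\tag{4}$$

Our queries depend on the tags. To measure this dependence, let $\xi=(\sigma_i,\tau_i)_{i\le n}$, and extend each computed quantity, by the same formula, to a smooth function on $[-1,1]^{2n}$. Write $\nabla^dH$ for $n^{d/2}$ times any partial derivative of $H$ of order $d$. For $s\in[0,1]^n$, let $s\xi=(s_i\sigma_i,s_i\tau_i)_i$, and put
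$$\|H\|_{(q)}=\sup_s\big(\mathbb E|H(s\xi)|^q\big)^{1/q}.$$
Call $H$ *$(b,\lambda)$-regular* if $\|\nabla^dH\|_{(q)}\le q^{b(d+1)}$ for all $q\ge\lambda$ and $0\le d\le q$. This property is preserved when $b$ or $\lambda$ increases.

**Lemma 3 (Reuse of the tags).** *There is an absolute constant $C$ such that the following holds for $b\ge1$ and for $\lambda\le\frac12\log n$ sufficiently large in terms of $\delta,c$. Let $Y:\mathcal E\to\mathbb R^r$, with $r\le16/\delta^2$, and $H:\mathcal E\to\mathbb R$ have $(b,\lambda)$-regular entries.*

*(a) The entries of $e^{-|Y|^2}$ and $\operatorname{gate}_\lambda(Y)$ are $(Cb,\lambda)$-regular. So are products of two $(b,\lambda)$-regular functions, and linear combinations of at most $\lambda$ of them with coefficients bounded by $\lambda$.*

*(b) Let $S$ be $\operatorname{gate}_\lambda(Y)$, or a fixed function into $[0,1]$ with average at most $e^{-\lambda}$. Then $\mathcal O(SH)$ has $(Cb,\lambda)$-regular entries, and for all $e\in\mathcal E$ and $q\ge\lambda$,*
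$$\big(\mathbb E\,|\mathcal O(SH)(e)-\kappa'_{SHI}(e)|^q\big)^{1/q}\le q^{Cb}e^{-\lambda/8}.\tag{5}$$

The proof is in Appendix D. Each query multiplies $b$ by a constant, and we will square $\lambda$ after each query. The gain in sparsity therefore outweighs the cost of reuse.

#### 3.3.2 Amplifying constantly many references

Put $\eta=\gamma/2$ and $\theta=\gamma\eta/16$. Let $\lambda_0$ be a large constant, let $\lambda_{t+1}=\lambda_t^2$, and let $T$ be the first index with $\lambda_T\ge\ell^{1/5}$. Then $\lambda_T\le\ell^{2/5}$ and $2^T\le\log\ell$.

The algorithm guesses $r$, $W_0$, and a starting function $F_0=k_0^{-1}\sum_{s\le k_0}h'(\cdot,e_s)z_s$. Here $k_0$ is a constant, $e_s\in\mathcal E$, and the row vectors $z_s\in\mathbb R^r$ come from a fixed finite grid. It then computes
$$S_t=\operatorname{gate}_{\lambda_t}(F_t/\theta),\qquad F_{t+1}=\mathcal O(S_tF_t)M_t,\qquad W=\mathbf 1_{W_0}+\mathbf 1_{W_0^c}S_T\,\varphi(F_T).\tag{6}$$
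Each $M_t$ is guessed from a fixed finite set $\mathcal M$ of $r\times r$ matrices.

**Proposition 1 (Amplification).** *For suitable $\lambda_0,k_0$ and finite grids, depending only on $\delta,c$, there is a choice of $F_0$, independent of the tags, with the following property. With probability at least $3/4$, some sequence $M_0,\dots,M_{T-1}$ gives $\|WI-\mu^*\|_1\le\delta/4$.*

Appendix E proves this by showing that (6) acts on the diagonal as a stable subspace iteration for $G$.

The outputs of Stage II are the function $F=\mathcal O(W)$ and, on request for any $K\in\mathcal N'$, the function $\widehat K$ defined by
$$S_K=\operatorname{gate}_{\ell^2}\!\Big(\frac{F-K}{4\delta}\Big),\qquad\widehat K=\mathcal O(S_KW).$$

**Proposition 2 (Accuracy of the fused affinities).** *With probability at least $1/2$, some guess satisfies both of the following.*

*(i) $|F-\kappa'_{\mu^*}|\le\delta$ outside a set $\mathcal X$ of density at most $e^{-\ell^3}$ with $I(\mathcal X)\le\delta$.*

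*(ii) $\|\widehat K-\kappa'_{S_K\mu^*}\|_\infty\le\delta$ simultaneously for all $K\in\mathcal N'$.*

*Proof.* Fix the correct $r,W_0,F_0$ and any sequence $(M_t)$. By Lemma 3, the entries of $F_T$, $W$ and $F$ are $(b,\lambda_T)$-regular with $b=e^{O(T+1)}=(\log\ell)^{O(1)}$.

The density of $W_0$ is at most $e^{-\lambda_T}$, so (5) applies to both summands of $W$. For $q=\ell^4$, its right side is $o(1)$. Hence for each $e$,
$$\Pr\big[|F(e)-\kappa'_{WI}(e)|>\delta/2\big]\le e^{-\ell^4}.$$
By Markov's inequality, the set $\mathcal X$ where this deviation occurs has the size claimed in (i), except with probability $e^{-\ell^3}$.

For fixed $K$, apply (5) with $S=S_K$, $H=W$, $\lambda=\ell^2$ and $q=\log^3n$. Its right side is $\exp(O(b\ell)-\ell^2/8)=o(1)$. Thus $|\widehat K(e)-\kappa'_{S_KWI}(e)|>\delta/2$ has probability at most $e^{-\log^3n}$. This allows a union bound over all $e$ and all $K\in\mathcal N'$.

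Both estimates survive a union bound over the $(\log\ell)^{O(1)}$ sequences $(M_t)$. For the sequence in Proposition 1, replacing $WI$ by $\mu^*$ changes each affinity by at most $\delta/2$. □

### 3.4 Stage III: Alignment by cutting planes

The estimate $F$ cannot be optimized directly, because a permutation may lie entirely inside $\mathcal X$. We instead compare $F$ with the affinities of a candidate $\mu$. If they disagree on many pairs, most of the disagreements are real. If they disagree on few pairs, those pairs form a query sparse enough to be answered uniformly.

Given a subcoupling $\mu$, find $K\in\mathcal N'$ with $\|K-\kappa'_\mu\|_\infty\le\delta$, and let $Z=\{|F-K|>4\delta\}$. Let $\omega$ be $\operatorname{sign}(F-K)$ times the uniform probability measure on $Z$, or zero if $Z$ is empty. The five *tests* at $\mu$ are
$$\kappa'_\omega,\qquad\pm\widehat K,\qquad\pm\kappa'_\mu.$$

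**Proposition 3 (Separation).** *Assume (i) and (ii). For every subcoupling $\mu$, the tests are bounded by 3. Either some test $\Phi$ has $\langle\mu^*-\mu,\Phi\rangle\ge\delta$, or*
$$|Q'(\mu,\mu^*-\mu)|\le\delta\quad\text{and}\quad|Q'(\mu^*,\mu^*-\mu)|\le18\delta.\tag{7}$$

*Proof.* Boundedness follows from $|h'|\le2$ and (ii). Suppose that no test separates. The tests $\pm\kappa'_\mu$ give the first inequality.

Let $g=\kappa'_{\mu^*-\mu}$. Then $|g|\le4$ everywhere, and $|F-K-g|\le2\delta$ outside $\mathcal X$. If $Z$ had density greater than $e^{-3\ell^2}$, only an $o(1)$ fraction of it would lie in $\mathcal X$. This would give
$$\langle\mu^*-\mu,\kappa'_\omega\rangle=\langle\omega,g\rangle\ge2\delta-o(1),$$
a contradiction.

So (4) applies to $S_K$. At every pair outside $\mathcal X$, either $|g|\le10\delta$ or $1-S_K\le3e^{-\ell^2}$. Hence $|\langle(1-S_K)\mu^*,g\rangle|\le15\delta$. By the symmetry of $Q'$ and (ii),
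$$|\langle S_K\mu^*,g\rangle|=|\langle\mu^*-\mu,\kappa'_{S_K\mu^*}\rangle|\le|\langle\mu^*-\mu,\widehat K\rangle|+2\delta\le3\delta.$$
Adding the two bounds proves (7). □

Guess $K^\circ\in\mathcal N^\circ$ within $\delta$ of $\kappa^\circ_I$. Let $\mathcal K$ be the polytope of pairs of nonnegative measures $(\mu,\nu)$ such that

- $\nu$ is diffuse;
- $\mu+\nu$ is a subcoupling of mass at least $1-4\delta$;
- $\|\kappa^\circ_{\mu+\nu}-K^\circ\|_\infty\le5\delta$.

By (2), $(\mu^*,\nu^*)\in\mathcal K$.

The algorithm explores a tree of polytopes rooted at $\mathcal K$. At each nonempty node it computes a feasible $(\mu,\nu)$ with $\mu$ within $\delta/6$, in $\ell^1$, of the maximizer of the entropy $-\sum_e\mu(e)\log\mu(e)$. It records $\Gamma=\mu+\nu$. For each test $\Phi$ at $\mu$, it creates a child by adding the constraint $\langle\,\cdot-\mu,\Phi\rangle\ge\delta$ on the first component.

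On nonnegative measures of mass at most 1, entropy lies in $[0,2\log n+1]$ and is 1-strongly concave in $\ell^1$. A test bounded by 3 puts the child at distance at least $\delta/6$ from the exact maximizer, so the maximum entropy drops by at least $\delta^2/72$. We stop the tree at depth $200\delta^{-2}\log n$, which gives polynomially many nodes.

Under (i) and (ii), Proposition 3 lets us descend through nodes containing $(\mu^*,\nu^*)$ until (7) holds. The entropy bound forces this to happen before the depth limit.

### 3.5 Guarantees across the three stages

Theorem 1 follows from the next statement by returning the best permutation in the list.

**Theorem 2 (List form).** *Let $\mathcal L$ be a polynomial as above, and fix $\epsilon,c,a$. For all large $n$ and every $A,B,\pi^*$ there is a subcoupling $\Gamma^*$ with $|Q(\Gamma^*-\pi^*)|\le\epsilon$ for which the following holds. From $(A,B,\sigma,\tau)$, a randomized polynomial-time algorithm computes a list that, with probability at least $1-n^{-a}$, contains a permutation $\pi$ with*
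$$|Q(\pi)-Q(\pi^*)|\le\epsilon,\qquad|Q(\pi-\Gamma^*)|\le\epsilon.$$

*Proof.* **A good subcoupling.** Let $\Gamma=\mu+\nu$ be a recorded measure satisfying (7). The functions $\kappa^\circ_\Gamma$, $\kappa^\circ_{\Gamma^*}$ and $\kappa^\circ_I$ are uniformly $O(\delta)$-close. Hence $Q^\circ(\Gamma)-Q^\circ(I)$, $Q^\circ(\Gamma-\Gamma^*)$ and $Q^\circ(\Gamma^*-I)$ are all $O(\delta)$.

By (1), the following identities hold up to $o(1)$:
$$\begin{aligned}Q'(I)-Q'(\Gamma)&=Q'(U,I+\mu^*)+Q'(\mu^*+\mu,\mu^*-\mu),\\ Q'(\Gamma-\Gamma^*)&=Q'(\mu^*-\mu),\\ Q'(\Gamma^*-I)&=Q'(U).\end{aligned}$$
The right sides are $O(\delta)$ by (3) and (7). So $Q(\Gamma)-Q(I)$, $Q(\Gamma-\Gamma^*)$ and $Q(\Gamma^*-I)$ are $O(\delta)$.

**Rounding.** We use the procedure of Arora et al. (2002). Add mass at most $4\delta$ to make $\Gamma$ a coupling. Sample $2^k\in[\log^3n,2\log^3n]$ permutations from its Birkhoff decomposition, and merge them in a balanced binary tree.

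To merge two matchings, keep their common edges and delete $O(\sqrt n)$ edges of their symmetric difference, so that each component has at most $\sqrt n$ edges. In each component, keep the edges of one of the two matchings, chosen at random.

Apply Hoeffding's inequality to the $n^2$ functions $h(e,\cdot)$ and to the constant function. With probability $1-n^{-\omega(1)}$, the sampling changes their integrals by $o(1)$, and each merge differs from the average of its inputs by $O(n^{-1/5})$. The result is a matching with $n-o(n)$ edges. Extend it to a permutation $\pi$. Then $\|\kappa_\pi-\kappa_\Gamma\|_\infty\le4\delta+o(1)$, so replacing $\Gamma$ by $\pi$ costs $O(\delta)$. Take $\delta$ to be a small multiple of $\epsilon$.

**Success probability.** Before rounding, the algorithm is deterministic given the tags. Form $\xi'$ by flipping each of the $2n$ signs of $\xi$ independently with probability $1/4$. Then $\xi'$ has correlation $c/4$. The algorithm for that correlation succeeds on a set $\mathcal B$ with $\Pr[\xi'\in\mathcal B]\ge1/2$.

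We use reverse hypercontractivity (Mossel et al., 2013, Section 8) in the following form. Suppose that finitely valued pairs $(\xi_i,\xi'_i)$ are i.i.d. and their law has full support on the product of its marginal supports. Then there is $C_0$, depending only on that law, such that $\Pr[\xi\in\mathcal A,\ \xi'\in\mathcal B]\ge t^{C_0}$ whenever both events have probability at least $t$.

Take $t=n^{-a-1}$ and $\mathcal A=\{\xi:\Pr[\xi'\in\mathcal B\mid\xi]<t^{C_0}\}$. The inequality forces $\Pr[\xi\in\mathcal A]<t$. Run the algorithm on $\lceil nt^{-C_0}\rceil$ independent draws of $\xi'$ and concatenate the lists. The failure probability is at most $t+e^{-n}+n^{-\omega(1)}\le n^{-a}$. □

**Complexity.** There are $n^{o(1)}$ guesses of $(r,W_0,K^\circ,(M_t))$ and $O(n^{2k_0})$ guesses of $F_0$. Each tree has $n^{O(\delta^{-2})}$ nodes, and each node needs one query and one convex program. Real quantities need only polynomially many bits of precision, since the estimates have constant slack.

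## 4 CONSEQUENCES FOR UNALIGNED MULTI-VIEW DATA

### 4.1 Two batches

**Corollary 1.** *Let $n$ objects be drawn i.i.d. from any joint distribution of two views, in two batches of size $n/2$. Suppose each view reveals the batch of each record, and no pairing is given. Let $A$ and $B$ be symmetric matrices with entries in $[-1,1]$, computed from the pooled and shuffled records without using the batch labels. Then the conclusions of Theorems 1 and 2 hold for the true pairing.*

*Proof.* Use the batch label as the tag, so that $c=1$. Given the shuffled records, $A$, $B$ and the true pairing, the labels are uniform among balanced sign vectors. Independent signs are balanced with probability at least $1/(2\sqrt n)$. Apply the theorems with $a+1$ in place of $a$. □

For example, $A$ and $B$ may be the data-dependent isolation-kernel matrices that DiFuMVC builds within each view.

### 4.2 Recovering the joint kernel mean embedding

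Let $A_{ii'}=\langle\phi_i,\phi_{i'}\rangle$ and $B_{jj'}=\langle\psi_j,\psi_{j'}\rangle$. Here we drop the entrywise bound and normalize by $\|A\|_F=\|B\|_F=n$. Take $\mathcal L(x,y)=xy$. The joint KME of a measure $\mu$ is
$$\Xi_\mu=\sum_{i,j}\mu(i,j)\,\phi_i\otimes\psi_j.$$
It satisfies $Q(\mu)=\|\Xi_\mu\|^2$ and $\kappa_\mu(i,j)=\langle\phi_i\otimes\psi_j,\Xi_\mu\rangle$.

**Corollary 2.** *Fix $L,\epsilon,c,a$, and suppose that the entries of $A$ and of $B$ have average fourth power at most $L$. Given the tags, one can compute in polynomial time a list that, with probability at least $1-n^{-a}$ for large $n$, contains $\pi$ with $\|\Xi_\pi-\Xi_{\pi^*}\|\le\epsilon$. For this $\pi$, the average of $|\kappa_\pi-\kappa_{\pi^*}|$ under every coupling is at most $\epsilon$.*

*Proof.* If $|\mu|$ and $|\nu|$ are subcouplings, then any matrices $X,Y$ satisfy
$$|\operatorname{tr}(\mu^\top X\nu Y)|\le\|X\|_F\|Y\|_F/n^2.\tag{8}$$
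Clipping the entries to $[-t,t]$ changes $A$ and $B$ by at most $n\sqrt L/t$ in Frobenius norm. It therefore changes $Q(\mu,\nu)$ by at most $2\sqrt L/t$.

Apply Theorem 2 to the clipped matrices divided by $t$, with accuracy $t^{-3}$. Then $\|\Xi_\pi-\Xi_{\Gamma^*}\|^2$ and $\|\Xi_{\Gamma^*}-\Xi_{\pi^*}\|^2$ are both at most $(1+8\sqrt L)/t$. Take $t$ large and use the triangle inequality. For the last claim, (8) gives $\|\Xi_{X\Gamma}\|\le1$ for every coupling $\Gamma$ and sign function $X$. □

**Proposition 4 (The bits are needed).** *Without tags, the conclusion of Corollary 2 with $L=3$, $\epsilon=1/2$ and success probability $1/2$ requires lists of size $n^{\Omega(\log\log n)}$ for infinitely many $n$.*

*Proof.* Let $d$ be even, let both views be $\{\pm1\}^d$, and put $\phi_x=\psi_x=d^{-1/4}x$. The normalization and the moment bound hold. Let $\pi^*$ be induced by a uniformly random permutation of the $d$ coordinates. The input does not depend on this choice, and $\Xi_{\pi^*}$ is a permutation matrix divided by $\sqrt d$.

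Two such embeddings within $1/2$ of the same point come from permutations that differ in at most $d/2$ places. Each list element therefore serves at most $d!/(d/2)!$ of the $d!$ choices. The list needs at least $(d/2)!/2$ elements, and $n=2^d$. □

## 5 CONCLUSION

A noisy correspondence between two random groups of objects is enough to align two arbitrary views in polynomial time, up to any fixed additive error relative to the hidden alignment. The sampling error of the group embeddings, amplified from constantly many guessed pairs, does the work of logarithmically many aligned references. Natural next questions are joint alignment of more than two views, sparse graphs, and an algorithm with a small exponent.

## A LIMITATIONS

The tags must be drawn independently of $A$, $B$ and the underlying objects, and their correlation must be a known constant. The benchmark is the hidden permutation, so the output is near the global optimum only when the hidden permutation is. Nothing is claimed about approximation schemes without side information. The error is additive and is uninformative for sparse graphs. Corollary 2 gives a list and does not select from it. The exponent of the running time depends on $\mathcal L,\epsilon,c,a$ and is far too large for practical use.

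## B ALGORITHMIC DETAILS

**Algorithm 1: Alignment from one shared bit**

**Input:** $A,B,\sigma,\tau$. **Output:** a permutation.

1. **Stage I.** Compute the partitions of Lemma 1 and the families $\mathcal N^\circ$ and $\mathcal W$.
2. For polynomially many random perturbations of the tags, and every guess of $(r,W_0,K^\circ,F_0,(M_t))$:
   - **Stage II.** Run (6) and compute $F=\mathcal O(W)$.
   - **Stage III.** Explore the tree of polytopes, and round every recorded subcoupling.
3. Return the listed permutation with the largest objective.

## C PROOF OF THE STAGE-I REPLACEMENT LEMMA

Put $s=\lceil\sqrt D\rceil$. Let $K\in\mathcal N^\circ$, let $t\in[0,5]$ be a multiple of $\delta/2$, and let $J$ be a set of at most $s$ columns. Define

- $Y=\{1+K>t\}\subset\mathcal E$, regarded as a bipartite graph;
- $R'$, the rows with no $Y$-neighbor in $J$;
- $C'$, the columns with at most $n/\sqrt s$ $Y$-neighbors in $R'$.

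Call $Y\cap(R'\times C')$ a *container*. Its density is at most $s^{-1/2}\le D^{-1/4}$. Since $K$ is constant on products of cells, a container depends on $J$ only through the cells that $J$ meets. There are therefore $O_\delta(|\mathcal N^\circ|(m+1)^s)=n^{o(1)}$ containers.

**Claim.** *There is $\delta_1=\delta_1(\delta)>0$ such that every measure $0\le U\le I$ either has a replacement as in (2) or gives mass at least $\delta_1$ to some container.*

The claim implies the lemma. Start from $U=vI$ and delete containers of mass at least $\delta_1$ until a replacement exists. This takes at most $1/\delta_1$ steps. Let $\mathcal W$ consist of all unions of at most $1/\delta_1$ containers.

*Proof of the claim.* Let $\mathcal D$ be the polytope of diffuse measures whose marginals are dominated by those of $U$. The left side of (2), for $\nu\in\mathcal D$, equals
$$\max_{\|\omega\|_1\le1}\langle U-\nu,\,1+\kappa^\circ_\omega\rangle.$$
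If it always exceeds $4\delta$, the minimax theorem gives one $\omega$ that witnesses this for all $\nu\in\mathcal D$. Approximating $\kappa^\circ_\omega$ by $K\in\mathcal N^\circ$, we obtain $\Phi=1+K\in[0,2]$ with $\langle U-\nu,\Phi\rangle>2\delta$ on $\mathcal D$.

Write $(\alpha\oplus\beta)(i,j)=\alpha_i+\beta_j$. Linear programming duality gives
$$\max_{\nu\in\mathcal D}\langle\nu,\Phi\rangle=\min_{\alpha,\beta\in[0,2]^n}\Big\{\langle U,\alpha\oplus\beta\rangle+D\operatorname{avg}(\Phi-\alpha\oplus\beta)_+\Big\}.$$
Round a minimizer up to multiples of $\delta/2$, and put $\Psi=\Phi-\alpha\oplus\beta\le2$. Then
$$\langle U,\Psi\rangle-D\operatorname{avg}\Psi_+>\delta.$$
So $\{\Psi>\delta/2\}$ has $U$-mass at least $\delta/4$ and density at most $4/(\delta D)$.

The level sets of $\alpha$ and $\beta$ divide $\mathcal E$ into at most $(4/\delta+1)^2$ rectangles. Put $\delta_1=\delta/(8(4/\delta+1)^2)$. On one rectangle $R\times C$, and for a suitable $t$, the set $Y\cap(R\times C)$ has $U$-mass at least $2\delta_1$ and density at most $4/(\delta D)$.

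Sample $s$ uniform columns independently, and let $J$ consist of those that lie in $C$. Let $d_i$ be the number of $Y$-neighbors of row $i$ in $C$, divided by $n$. Then $\Pr[i\in R']=(1-d_i)^s$. It follows that $\mathbb E|R\setminus R'|\le4sn/(\delta D)$. Since $d(1-d)^s\le1/s$, the expected density of $Y\cap(R'\times C)$ is at most $1/s$.

Choose $J$ for which both quantities are at most three times these bounds. Then $|R\setminus R'|=o(n)$ and $|C\setminus C'|\le3n/\sqrt s=o(n)$. Since $U$ is a subcoupling, the container has $U$-mass at least $2\delta_1-o(1)\ge\delta_1$. □

## D PROOF OF THE TAG-REUSE LEMMA

In this appendix $C$ is an absolute constant that may increase from line to line. We take $\lambda$ larger than $r$, $2/c$ and any absolute constant that occurs.

### D.1 Closure properties

Let $q\ge\lambda$ and $d\le q$. Consider a sum of at most $q^{C(d+1)}$ terms. Suppose each term is a coefficient bounded by $q^{C(d+1)}$ times at most $d+2$ factors $X_k$, where $\|X_k\|_{(q^3)}\le q^{Cb(d_k+1)}$ and $\sum_kd_k\le d$. Since $q(d+2)\le q^3$, Hölder's inequality bounds the $(q)$-norm of the sum by $q^{Cb(d+1)}$, with a larger $C$.

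With the Leibniz rule, this observation covers products and linear combinations. The partial derivatives of $e^{-|y|^2}$ of order $k\ge1$ are bounded by $(2k)^k$, so with the chain rule it covers $e^{-|Y|^2}$. A second use of the chain rule gives
$$\|\nabla^dE/E\|_{(q)}\le q^{Cb(d+1)}.$$

Let $N=1+E+e^\lambda\operatorname{avg}E$ be the denominator of the gate. For $d\ge1$,
$$\frac{|\nabla^dN(e)|}{N(e)}\le\frac{|\nabla^dE(e)|}{E(e)}+\sum_{e'}p(e')\frac{|\nabla^dE(e')|}{E(e')},\qquad p(e')=\frac{E(e')}{\sum E}\le\frac{e^{9\lambda}}{n^2}.$$
By Jensen's inequality, the $q$th power of the last sum is at most $e^{9\lambda}\operatorname{avg}|\nabla^dE/E|^q$. Since $q\ge\lambda$, this costs at most a factor $e^9$ in norm.

Finally, for $S=E/N$, the ratio $\nabla^dS/S$ is a sum of at most $(d+1)^d$ signed products of the ratios just bounded. Hence
$$\|\nabla^dS/S\|_{(q)}\le q^{Cb(d+1)}.\tag{9}$$
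As $S\le1$, this proves part (a).

### D.2 A moment bound for centered sums

Let $k\in\{1,2\}$ and fix $s\in[0,1]^n$. Let $\varepsilon_{1,i},\varepsilon_{2,i}$ be centered functions of $\xi_i$ bounded by 2, and let each $H_{\mathbf i}$ be $(b,\lambda)$-regular. We claim that
$$\Sigma=n^{-k/2}\sum_{\mathbf i\in[n]^k}\varepsilon_{1,i_1}\cdots\varepsilon_{k,i_k}H_{\mathbf i}(s\xi)\quad\text{satisfies}\quad(\mathbb E|\Sigma|^q)^{1/q}\le q^{Cb}\quad(q\ge\lambda).\tag{10}$$

It suffices to treat even integers $q$. Expand $\Sigma^q$ and group the terms by the equality pattern of their $kq$ indices. There are at most $(2q)^{2q}$ patterns. Fix one, with $v$ blocks of which $v_1$ are singletons. Fix distinct values for the blocks, and write $\mathcal H=\prod_{l\le q}H_{\mathbf i_l}$.

Let $Z_i$ be the operation that sets $s_i=0$. If $i$ is a singleton index, then any term to which $Z_i$ has been applied has expectation zero, since it depends on $\xi_i$ through just one centered factor. We may therefore replace $\mathcal H$ by $\prod_i(1-Z_i)\mathcal H$, where $i$ runs over the singleton indices.

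Each difference is an integral,
$$(1-Z_i)\mathcal H=\int_0^{s_i}(\sigma_i\partial_{\sigma_i}+\tau_i\partial_{\tau_i})\mathcal H\,ds'_i.$$
By the Leibniz rule, the expectation of our term has absolute value at most
$$4^q(2q)^{v_1}n^{-v_1/2}\ \sup\ \mathbb E\prod_{l\le q}\big|\nabla^{d_l}H_{\mathbf i_l}(s'\xi)\big|.\tag{11}$$
The supremum is over derivatives with $\sum_ld_l=v_1\le2q$, and over $s'$ that agree with $s$ outside the singleton indices. By Hölder's inequality it is at most $(2q)^{3bq}$.

There are at most $n^v$ choices of values for the blocks. The total power of $n$ is
$$n^{-kq/2+v-v_1/2}=n^{-x/2},\qquad x=\sum_{\text{blocks}}(\text{size}-2)_+\ge0.\tag{12}$$
Summing over patterns proves (10).

### D.3 Regularity of an answer

Put $X=SH$, which has $(Cb,\lambda)$-regular entries. Fix $q\ge\lambda$ and $d\le q$, and apply $\nabla^d$ to $\mathcal O(X)(e)$. At most one derivative can fall on each of the explicit factors $\sigma_i$ and $\tau_j$. Such a derivative fixes one summation index, and its factor $\sqrt n$ cancels that index's normalization $n^{-1/2}$.

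We obtain at most $(d+1)^2$ expressions of the form (10), with $k\in\{0,1,2\}$. Their centered factors are $s_i\sigma_i$ or $s_j\tau_j$. Their coefficients $H_{\mathbf i}$ are bounded multiples of $\nabla^{d'}X(i,j)$ with $d'\le d$, and these are $(Cb(d+1),q)$-regular. The case $k=0$ is immediate, and (10) covers the others. Hence $\|\nabla^d\mathcal O(X)(e)\|_{(q)}\le q^{Cb(d+1)}$.

### D.4 Accuracy of an answer

Write $H_{ij}=h'(e,(i,j))X(i,j)/c$. Then
$$\mathcal O(X)(e)-\kappa'_{XI}(e)=\frac1n\sum_i(\sigma_i\tau_i-c)H_{ii}+\frac1n\sum_{i\ne j}\sigma_i\tau_jH_{ij}.$$
By (10), the first sum has $L^q$ norm at most $q^{Cb}n^{-1/2}$, and $n^{-1/2}\le e^{-\lambda}$. For the second sum we refine (11), with $s=(1,\dots,1)$ and $q$ even.

Let $V(i,j)=\max\{S(i,j),e^{-\lambda}\}$, evaluated at the actual tags. Surely $V\le1$ and $\operatorname{avg}V\le2e^{-\lambda}$. For the points $s'$ in (11), and for each entry,
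$$S(s'\xi)/V\le1+e^\lambda|S(s'\xi)-S(\xi)|.$$
At most $4q$ coordinates change, and $e^\lambda\le\sqrt n$. By (9), the right side has $L^{4q}$ norm at most $q^{Cb}$. Using (9) again with the Leibniz rule, $\nabla^dH_{ij}(s'\xi)/V(i,j)$ has $L^{2q}$ norm at most $q^{Cb(d+1)}$ for $d\le2q$. If $S$ is a fixed function, this bound is immediate.

By Cauchy–Schwarz and Hölder, the supremum in (11) is therefore at most
$$q^{Cbq}\Big(\mathbb E\prod_{l\le q}V(\mathbf i_l)\Big)^{1/2}.$$

Regard the pattern as a multigraph whose vertices are the blocks and whose $q$ edges are the pairs $\mathbf i_l$. It has no loops. Let $u$ be the size of a maximal matching. Keep only the factors $V$ on this matching, and average over all $n^v$ values of the blocks. By Jensen's inequality, the average of the square root above is at most $(2e^{-\lambda})^{u/2}$.

The $2u$ matched vertices meet every edge, so their degrees sum to at least $q$. Thus $x\ge q-4u$ in (12), and
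$$n^{-x/2}(2e^{-\lambda})^{u/2}\le2^qe^{-\lambda(x+4u)/8}\le2^qe^{-\lambda q/8}.$$
Summing over patterns and taking the $q$th root proves (5). □

## E PROOF OF STAGE-II AMPLIFICATION

If $r=0$, then $W=\mathbf 1_{W_0}$ and $WI=\mu^*$. Assume $r\ge1$. We identify a function $x:[n]\to\mathbb R^r$ with an operator $\mathbb R^r\to L^2[n]$, whose Hilbert–Schmidt norm is $\|x\|$.

Put $R=\sqrt r+1$ and $L_0=5R/\delta$. Let $\mathcal M$ be a finite set of matrices of operator norm at most $5/\delta$ that approximates every matrix of norm at most $4/\delta$ to within $\theta/R$.

Say that $F_t$ is *accurate* if $F_t=\kappa'_{yI}+N_t$, where

- $\|y\|\le L_0$ and $\|Gy-f\|\le(1-\gamma/4)\eta$;
- $|N_t|\le\theta/2$ outside a set of density $e^{-4\lambda_t}$, and $\|N_t\|\le\theta$ on the diagonal.

**Initialization.** The function $f\Lambda^{-1}$ has norm at most $2\sqrt r/\delta$, its coordinates are bounded by $8/\delta^2$, and $G$ maps it to $f$. Rounding its values to a sufficiently fine finite grid gives $y$ satisfying the first condition.

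Sample $k_0$ independent uniform objects $i_s$, and take $e_s=(i_s,i_s)$ and $z_s=y(i_s)$. Then $\mathbb E|N_0(e)|^2=O_\delta(1/k_0)$ for every $e$. By Markov's inequality, some choice makes $F_0$ accurate once $k_0$ is large in terms of $\delta$ and $\lambda_0$. Fix this choice. It does not depend on the tags, and $|F_0|=O_\delta(1)$ regardless of $k_0$. So $F_0$ is $(1,\lambda_0)$-regular for large $\lambda_0$.

**The noise.** Fix $M_0,\dots,M_t$ and put
$$N_{t+1}=\big(\mathcal O(S_tF_t)-\kappa'_{S_tF_tI}\big)M_t.$$
By Lemma 3 and induction, $F_t$ is $(C^t,\lambda_t)$-regular for an absolute constant $C$. Apply (5) with $q=\lambda_{t+1}$. Since $\lambda_t=\lambda_0^{2^t}$, for large $\lambda_0$ we have, for every $t<T$ and every $e$,
$$\big(\mathbb E|N_{t+1}(e)|^q\big)^{1/q}\le O_\delta(1)\,\lambda_t^{2C^{t+1}}e^{-\lambda_t/8}\le e^{-\lambda_t/10}.$$
It follows that $\Pr[|N_{t+1}(e)|>\theta/2]\le e^{-5\lambda_{t+1}}$. By Markov's inequality, $N_{t+1}$ violates the second condition with probability at most $e^{-\lambda_{t+1}}+\theta^{-2}e^{-\lambda_t/5}$.

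Multiply by $|\mathcal M|^{t+1}$ and sum over $t$. The total is at most $1/4$ for large $\lambda_0$. From now on, assume that the second condition holds for all $t$ and all sequences.

**The inductive step.** Let $F_t$ be accurate, with $t\le T$. By Lemma 1 and Chebyshev's inequality, $\{|F_t|>\theta\}$ has density at most
$$e^{-4\lambda_t}+(16\zeta L_0/\theta)^2\le e^{-3\lambda_t},$$
because $\lambda_t\le\ell^{2/5}$. So (4) applies, and
$$(1-S_t)|F_t|\le2\theta+3e^{-\lambda_t}|F_t|.\tag{13}$$
On the diagonal, $\|F_t-f\|\le(1-\gamma/4)\eta+\theta\le\eta$ and $\|F_t\|\le R$. For large $\lambda_0$, (13) gives $\|(1-S_t)F_t\|\le3\theta$. Hence the restriction $x$ of $S_tF_t$ to the diagonal satisfies
$$\|x-f\|\le(1-\gamma/4)\eta+4\theta=\eta.$$

The matrix $f^*x$ is within $\eta$ of the identity. Put $M=(f^*x)^{-1}\Lambda^{-1}$, so that $\|M\|_{\rm op}\le1/((1-\eta)\rho)\le4/\delta$. Then
$$GxM=f+G_\perp(x-f)M,\qquad\|GxM-f\|\le\frac{1-\gamma}{1-\eta}\,\eta\le(1-\gamma/2)\eta.$$
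If $t<T$, choose $M_t\in\mathcal M$ within $\theta/R$ of $M$. This adds at most $2\theta\le\gamma\eta/4$ to the error. Thus $F_{t+1}$ is accurate, with $y=xM_t$.

**Conclusion.** By induction, $F_T$ is accurate. The function $\varphi$ is $(1/\delta)$-Lipschitz and vanishes at zero. Therefore
$$\|WI-\mu^*\|_1\le\|S_T\varphi(F_T)-\varphi(f)\|\le\frac{\|(1-S_T)F_T\|+\|F_T-f\|}{\delta}\le\frac{3\theta+\eta}{\delta}\le\frac\delta4.\qquad\square$$
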